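# TWO LAYERS OR LOG n LAYERS: THE DEPTH THAT GRAPH NEURAL NETWORKS NEED ON THE STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two graph convolutions are known to suffice for semi-supervised detection of two disjoint communities. We ask how many are needed when communities are numerous or overlap. Consider a stochastic block model in which all blocks have the same constant expected degree $d>1$, balanced binary labels are determined by the blocks, and a constant fraction of the labels is revealed. We prove a dichotomy. Either some network of depth two beats random guessing, or no message-passing network of depth at most $(1-\epsilon)L^*$ does so on a fresh graph, whatever its width and training. Here
$$L^*=\frac{\log n}{\max\{\log d,\ 2\log\kappa\}}$$
and $\kappa$ is an explicit signal-to-noise ratio. The second case occurs for the parity of two overlapping communities, even if all other labels are known. For isotropic models, which include symmetric overlapping communities, the bound is sharp whenever $\kappa>1$. In isotropic models without labels and with $\kappa>1$, the same formula gives the radius at which the neighborhoods of two vertices begin to reveal how their communities are related. The lower bound is information-theoretic and holds beyond the radius at which neighborhoods are trees. The upper bounds are constructions, not guarantees for gradient descent.

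## 1 INTRODUCTION

The theory of learning with graph neural networks (GNNs) is mostly a theory of shallow networks. This agrees with the experience that extra graph convolutions often do not help (Li et al., 2018). Lu (2022) analyzed the training of a two-layer graph convolutional network (GCN) whose only input is a random sample of revealed labels, on a stochastic block model (SBM) with two communities and degree of order $\log^3 n$. That paper proposed three next steps: constant degree, more blocks, and overlapping communities. Any guarantee in those settings depends on a prior question. How deep does the network have to be?

Overlap changes the answer. Suppose every vertex belongs to one of two departments and one of two clubs, and two vertices are joined with probability $d/n$ times the number of groups they share. Let the label be the parity of department and club. For large $d$, this label can be predicted with 99% accuracy. We show that a network of depth $o(\log n)$ achieves only 50%, even when it is given the label of every other vertex, and we find the depth at which the jump occurs.

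On a tree, these labels are independent fair coins, so all the information is carried by cycles. The first cycles appear at depth $\frac12\log_d n$, and a coupling with a tree gives a lower bound up to that depth. The first cycles are useless, however. We show that polynomially many are needed, and we determine the exponent.

### 1.1 Graph neural networks and depth

Depth lower bounds for GNNs are known for worst-case graph problems (Loukas, 2020), and long-range behavior has been studied on designed tasks (Alon & Yahav, 2021).

On sparse block models, local algorithms are usually analyzed on the limiting tree. Kanade et al. (2016) study when a few revealed labels help such algorithms. Mossel & Xu (2016) and Yu & Polyanskiy (2022) prove their optimality for two symmetric communities with side information. Baranwal (2026) relates the value of each further layer in the contextual model to the Kesten–Stigum ratio. Our threshold lies outside the range in which the tree describes the graph. In a different model of access, Chiplunkar et al. (2018) prove query lower bounds above $\sqrt n$ for testing cluster structure.

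Parity has been used to test GCNs through node features (Baranwal et al., 2023), whereas here it is hidden in the edges. The condition in our dichotomy is analogous to an information exponent greater than one (Ben Arous et al., 2021).

The proofs build on earlier ideas. The lower bound adapts the second moment method of Mossel et al. (2015) and Banks et al. (2016) to an adaptively explored part of the graph. One upper bound counts edges between spheres, as the sphere-comparison algorithm of Abbe & Sandon (2015) does under stronger assumptions on the signal. Weighting paths by observed labels follows Heimlicher et al. (2012). The other upper bound checks candidates on held-out edges, as in Hopkins & Steurer (2017).

## 2 MAIN RESULTS

Each of $n$ vertices independently receives a block $\sigma_v\in[k]$ from a distribution $\pi$ with full support. Given the blocks, $u$ and $v$ are joined independently with probability $dK(\sigma_u,\sigma_v)/n$, where $K$ is symmetric and nonnegative. All parameters except $n$ are constants.

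**Assumption 2.1** (Sparse model with equal degrees). *We have $d>1$, $K\not\equiv1$, and $\sum_b\pi(b)K(a,b)=1$ for every $a$.*

By the spectral theorem,
$$K(a,b)=1+\langle s(a),\Theta s(b)\rangle,\qquad \mathbb E_\pi s=0,\quad \mathbb E_\pi ss^\top=I,$$
for some $s:[k]\to\mathbb R^r$ and an invertible diagonal matrix $\Theta$. We call the model **isotropic** if $\Theta=\theta I$ with $0<\theta<1$ and $s$ is injective. Two examples are:

- the planted partition model with $k$ equal blocks, in which the inner edge rate exceeds a positive outer rate;
- the **overlapping model**, in which $s(\sigma_v)$ is uniform on $\{\pm1\}^r$ with $r\ge2$ and $0<\theta\le1/r$. Coordinate $i$ records membership in the $i$-th community. The example in Section 1 has $r=2$ and $\theta=\frac12$.

The label of $v$ is $y_v=f(\sigma_v)\in\{\pm1\}$, where $\mathbb E_\pi f=0$. Each label is revealed independently with probability $\lambda$. The input at $v$ is the **mark** $\omega_v$, which equals $y_v$ if the label is revealed and $0$ otherwise.

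A **network of depth $L$** starts from the marks and independent random node features. It performs $L$ rounds, in each of which a vertex applies an arbitrary function to its own state and the multiset of its neighbors' states. The width is unrestricted, and the functions may depend on $n$, the model and the vertex degrees. This class contains the GCNs of Kipf & Welling (2017) and Lu (2022).

As in Lu (2022), the network is tested on a fresh graph. Its **accuracy** is the probability that it predicts the label of a given vertex whose own label is hidden.

Put $\hat f=\mathbb E_\pi[fs]$ and $F=\mathbb E_\pi[fss^\top]$. With $\operatorname{spr}$ denoting spectral radius, define
$$\kappa=d\cdot\operatorname{spr}\big((I+\lambda F\otimes F)(\Theta\otimes\Theta)\big),\qquad L^*=\frac{\log n}{\max\{\log d,\,2\log\kappa\}}.\tag{1}$$
In an isotropic model, $\kappa=d\theta^2(1+\lambda\|F\|^2)$.

**Theorem 2.2** (Two layers or logarithmically many). *Let Assumption 2.1 hold and $0<\lambda\le1$.*

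1. *If $\hat f\ne0$, some network of depth two has accuracy at least $\frac12+c$, for a constant $c>0$ and all large $n$.*
2. *If $\hat f=0$, then for every $\epsilon>0$, every network of depth at most $(1-\epsilon)L^*$ has accuracy at most $\frac12+o(1)$.*

**Theorem 2.3** (The depth is sharp). *Suppose in addition that the model is isotropic, $\hat f=0$ and $\kappa>1$. There is $c>0$ such that, for every $\epsilon>0$ and all large $n$, some network of depth at most $(1+\epsilon)L^*$ has accuracy at least $\frac12+c$.*

**Corollary 2.4** (Parity of overlapping communities). *In the overlapping model with $d>1$ and $0<\lambda\le1$, let $f=s_1s_2\cdots s_r$. Then $\kappa=(1+\lambda)d\theta^2$ if $r=2$, and $\kappa=d\theta^2$ if $r\ge3$. If $\kappa>1$, the best accuracy is $\frac12+o(1)$ at depth $(1-\epsilon)L^*$, and at least*
$$1-\frac{\max\{4,r\}}{\kappa-1}-o(1)$$
*at depth $(1+\epsilon)L^*$.*

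The threshold also governs the problem without labels.

**Theorem 2.5** (The radius of community detection). *Let Assumption 2.1 hold and $\lambda=0$, so that $\kappa=d\|\Theta\|^2$. Fix $\epsilon>0$ and two vertices $u,v$.*

1. *Conditionally on any values of $\sigma_u,\sigma_v$, the union of their balls of radius $(1-\epsilon)L^*$ is within total variation distance $o(1)$ of its law in the Erdős–Rényi graph $G(n,d/n)$.*
2. *If the model is isotropic and $\kappa>1$, some $[-1,1]$-valued statistic of their balls of radius $(1+\epsilon)L^*$ has covariance with $\langle s(\sigma_u),s(\sigma_v)\rangle$ bounded away from zero.*

For two equal communities, the inner product in part 2 records whether $u$ and $v$ are in the same community. The formula for $L^*$ changes at $d\theta^4=1$. If $d\theta^4\le1<d\theta^2$, a ball must contain $n^{1-o(1)}$ vertices to be of any use. If $d\theta^4>1$, a polynomially smaller ball suffices.

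*Remark.* The condition $\hat f=0$ is an exact cancellation. In the overlapping model it holds, for instance, for every balanced $f$ with $f(s)=f(-s)$. The revealed labels are then invisible on trees, yet they still increase $\kappa$ when $F\neq0$.

*Remark.* The networks in the upper bounds gather a neighborhood and then compute on it. Their main statistic takes polynomial time when $\kappa^2>d$. Otherwise our construction uses exhaustive search. The lower bound does not cover networks with global attention, or networks trained on the test graph.

## 3 PRELIMINARIES

Write $p=d/n$ and $s_v=s(\sigma_v)$. We fix a set $S_0$ of one or two **roots** and set their marks to zero. Let $S_t$ be the set of vertices at distance $t$ from $S_0$, and let $I_t=S_0\cup\dots\cup S_t$. The **view** $\mathcal V_L$ consists of the edges meeting $I_L$ and the marks of their endpoints.

The output of a depth-$L$ network at a root is a randomized function of $\mathcal V_L$. Conversely, random features can serve as identifiers, so a network of depth $L+2$ can gather the view and evaluate any randomized function of it (Loukas, 2020). The constants $C,c>0$ do not depend on $n$, and "w.h.p." means with probability $1-o(1)$.

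In the **limit forest**, the roots have independent blocks drawn from $\pi$. A vertex of block $a$ has independent $\operatorname{Poisson}(d\pi(b)K(a,b))$ numbers of children of each block $b$, and marks are assigned as in the graph. We use three standard facts.

- **(F1)** Neighborhoods of fixed radius can be coupled w.h.p. with the limit forest. Vertex averages of bounded local functions converge in probability to their expectations on the forest.
- **(F2)** An isotropic model has a unique giant component. It contains a fraction of each block that tends to the survival probability of the limit tree. All but $o(n^2)$ pairs of its vertices are at distance at most $(1+\epsilon)\log_dn$. See Bollobás et al. (2007), Theorems 3.1 and 3.14 and Section 9.
- **(F3)** In an isotropic model, if the forest survives, then $|S_t|\to\infty$ and the block proportions in $S_t$ tend to $\pi$ (Kesten & Stigum, 1966).

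We also use an elementary bound. If $\alpha\ge1$, $t=O(\log n)$ and all terms are nonnegative, then for large $n$,
$$x_{j+1}\le\alpha x_j+n^{-c}\max_{i\le j}x_i+b_{j+1}\ \ \text{for all } j<t\quad\Longrightarrow\quad x_t\le2\sum_{j\le t}\alpha^{t-j}b_j,\tag{2}$$
where $b_0=x_0$. Indeed, the running maximum satisfies the linear recursion with coefficient $\alpha+n^{-c}$.

Section 4 shows that views below the critical depth are uninformative. Section 5 shows what can be recovered above it. Section 6 deduces the main results, and the appendices prove the intermediate statements.

## 4 CONCENTRATION OF SHALLOW VIEWS

We will explore both the block model and a model in which each vertex has two blocks. To cover both, let the non-roots have independent types $c\sim\nu$ from a finite set. Let pairs be joined independently with probability $p\hat K(c,c')(1+O(1/n))$, for a fixed kernel $\hat K\ge0$.

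Let $\mathcal F_t$ be generated by $S_0,\dots,S_t$, their types and marks, and the edges meeting $I_{t-1}$. Put
$$\Delta_t(c)=\sum_{u\in I_t}\big(\hat K(c_u,c)-1\big),\qquad\Delta_{-1}=0,\qquad\delta_t=1+\max_{j\le t}\|\Delta_j\|_\infty.$$

**Lemma 4.1** (One step). *Let $g$ be a vector-valued function of the type with $\mathbb E_\nu g=0$. Then*
$$\sum_{x\in S_{t+1}}g(c_x)=d\,\mathbb E_\nu[g(\Delta_t-\Delta_{t-1})]+\xi_{t+1}+O\Big(\frac{|I_t|}n\max_{j\le t}|\mathbb E_\nu g\Delta_j|+\frac{\delta_t^2}n+1\Big).$$
*Here $\xi_{t+1}$ is the left side minus its mean given $\mathcal F_t$. Conditionally on $\mathcal F_t$, it is a sum of independent bounded centered vectors with total variance $O(|S_t|)$.*

In the block model, let $M_t=\sum_{x\in S_t}s_x$ and $\gamma=\max\{d\|\Theta\|,\sqrt d\}$.

**Lemma 4.2.** *Suppose $d^L\le n^{1-\epsilon}$, and fix $\eta>0$. For any blocks of the roots, the following event holds w.h.p.:*
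$$\mathcal E=\big\{|S_t|\le n^\eta d^t\ \text{ and }\ |M_t|\le n^\eta\gamma^t\ \text{ for all }t\le L\big\}.$$

Let $Q$ be the law under which the graph is $G(n,p)$ and the marks have their usual distribution but are independent of the graph.

**Theorem 4.3.** *Suppose $\hat f=0$ or $\lambda=0$, and let $L\le(1-\epsilon)L^*$. For any blocks of the roots, the joint law of $\mathcal V_L$ and the marks of all vertices is within total variation distance $o(1)$ of its law under $Q$.*

The proof compares two independent explanations of the same view. Their overlap on $I_L$ has drift $\kappa^L$ and fluctuations of order $d^{L/2}$. It affects the likelihood only when it reaches $\sqrt n$. These two scales give the two terms in (1).

## 5 SEPARATION IN DEEP VIEWS

In this section the model is isotropic, $\kappa>1$, and either $\hat f=0$ or $\lambda=0$.

If $\lambda F\ne0$, let $\mu$ be an eigenvalue of $F$ of largest modulus, and let $E_\mu$ be its eigenspace. Otherwise let $\mu=0$ and $E_\mu=\mathbb R^r$. Let $\Pi$ be the orthogonal projection onto $E_\mu$. Since $|\mu|\le1$, the weights $w_x=1+\mu\omega_x$ lie in $[0,2]$. Put
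$$\bar d=d(1+\lambda\mu^2),\qquad m=\theta\bar d,\qquad B=d\theta(I+\lambda\mu F).$$
Then $\kappa=m^2/\bar d=\theta m$. The symmetric matrix $B$ acts as $m$ on $E_\mu$, and its other eigenvalues lie in $[0,m)$.

For a vertex of block $a$ in the limit forest, sums over its children $x$ satisfy
$$\mathbb E\sum_xw_x=d,\qquad\mathbb E\sum_xw_x^2=\bar d,\qquad\mathbb E\sum_xw_xs_x=Bs(a).\tag{3}$$
These identities follow from $\mathbb E[\omega_x\mid\sigma_x]=\lambda f(\sigma_x)$ and the orthogonality of $f$ to $1$ and $s$.

In particular, $m/d$ is an eigenvalue of the stochastic matrix $\pi(b)K(a,b)(1+\lambda\mu f(b))$. Hence $\kappa\le\theta d<d$, and $L^*$ exceeds the tree radius $\frac12\log_dn$ by a constant factor.

For a descendant $x$ of $u$, let $W^u_x$ be the product of the weights on the path from $u$ to $x$, excluding $u$. Let $Y^u_\ell=\sum_xW^u_xs_x$, where $x$ ranges over the descendants $\ell$ generations below $u$.

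**Lemma 5.1** (The limiting embedding). *The vectors $m^{-\ell}Y^u_\ell$ converge in $L^2$ to a vector $Z_u\in E_\mu$ with*
$$\mathbb E[Z_u\mid\sigma_u]=\Pi s_u,\qquad\mathbb E|Z_u-\Pi s_u|^2\le\frac{\max_a|\Pi s(a)|^2}{\kappa-1}.$$
*If $\lambda>0$, then $\mathbb E[y_u\mid Z_u]$ is not almost surely zero.*

The embedding depends on the hidden blocks. A deep enough view nevertheless determines it, up to a linear map.

**Theorem 5.2.** *There are constants $N$ and $c>0$ with the following property. Fix $\epsilon,\tau>0$ and an integer $R$. For large $n$, one can compute vectors $\hat Z_u\in\mathbb R^N$, $u\in S_R$, from $\mathcal V_{(1+\epsilon)L^*}$, and couple the graph with the limit forest, so that with probability at least $1-\tau$:*

- *the first $R$ generations agree, together with their blocks and marks;*
- *some linear map $J:E_\mu\to\mathbb R^N$ with singular values in $[c,1/c]$ satisfies $\max_{u\in S_R}|\hat Z_u-JZ_u|\le\tau$.*

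The unknown map $J$ can be removed up to symmetry. Let $(\omega,Z)$ be the mark and embedding of a vertex whose block has law $\pi$. Let $\mathcal G$ be the group of invertible linear maps $g$ of $E_\mu$ for which $(\omega,gZ)$ and $(\omega,Z)$ have the same law. This group is closed and preserves $\Sigma=\mathbb EZZ^\top\succeq I_{E_\mu}$, so it is compact.

**Corollary 5.3.** *Let $\varphi$ be a continuous $[-1,1]$-valued function of $(Z_o)_{o\in S_0}$, invariant under the simultaneous action of $\mathcal G$. For all $\epsilon,\tau>0$ and large $n$, there is a $[-1,1]$-valued statistic $\hat\varphi$ of $\mathcal V_{(1+\epsilon)L^*}$ such that, under a coupling with the limit forest, $\mathbb E|\hat\varphi-\varphi|\le\tau$ and the blocks of the roots agree with probability at least $1-\tau$.*

## 6 LEARNING GUARANTEE

*Proof of Theorem 2.2.* Suppose $\hat f\ne0$. Two rounds compute $T=(A^2\omega)_o$, where $A$ is the adjacency matrix and $o$ is the root. On the limit tree,
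$$\mathbb E[y_oT]=\lambda d^2|\Theta\hat f|^2>0.$$
So the laws of $T$ given $y_o=1$ and given $y_o=-1$ differ. The label is uniform, so the likelihood ratio test based on $T$ has accuracy above $\frac12$. Fact (F1) transfers this to the graph.

Suppose $\hat f=0$. By Theorem 4.3, the law of the network's output is within $o(1)$ of one fixed law, whatever the block of the root. Its accuracy is therefore $\frac12+o(1)$. $\square$

*Proof of Theorem 2.3.* Let $\alpha=\frac12+\frac12\mathbb E\big|\mathbb E[y\mid Z]\big|$ be the best accuracy of a rule based on $Z$. Lemma 5.1 gives $\alpha>\frac12$. For $\tau>0$, choose a continuous $\varphi:E_\mu\to[-1,1]$ with $\mathbb E[y\varphi(Z)]\ge2\alpha-1-\tau$.

Since $\lambda>0$, the law of $(y,Z)$ is the law of $(\omega,Z)$ conditioned on $\omega\ne0$. It is therefore preserved by $\mathcal G$. Averaging $\varphi$ over the Haar measure of $\mathcal G$ makes it invariant and does not change $\mathbb E[y\varphi(Z)]$.

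Apply Corollary 5.3 with $\epsilon/2$, and predict $1$ with probability $(1+\hat\varphi)/2$. The accuracy is at least $\alpha-2\tau$, and $\tau$ is arbitrary. $\square$

*Proof of Corollary 2.4.* Here $\hat f=0$, so Theorem 2.2 gives the lower bound. The preceding proof gives accuracy $\alpha-o(1)$. To bound $\alpha$, round $Z$ to the nearest value of $\Pi s$, and apply Lemma 5.1 with Chebyshev's inequality.

If $r\ge3$, then $F=0$ and $\Pi=I$. The values of $s$ have squared norm $r$ and are at distance at least $2$ from each other. Thus $1-\alpha\le r/(\kappa-1)$.

If $r=2$, then $F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and we take $\mu=1$. In the coordinate of $E_\mu$, we have $\Pi s=(s_1+s_2)/\sqrt2\in\{0,\pm\sqrt2\}$. This is nonzero exactly when $y=1$. Thus $1-\alpha\le4/(\kappa-1)$. $\square$

*Proof of Theorem 2.5.* Part 1 is Theorem 4.3 with two roots. For part 2, the function $z^\top\Sigma^{-1}z'$ is $\mathcal G$-invariant. The two limit trees are independent and $\mathbb E[Zs^\top]=I$, so
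$$\mathbb E\big[\langle s_u,s_v\rangle\,Z_u^\top\Sigma^{-1}Z_v\big]=\operatorname{tr}\Sigma^{-1}>0.$$
Truncate this function at a large constant, rescale it to $[-1,1]$, and apply Corollary 5.3. $\square$

## 7 FUTURE DIRECTIONS

For overlapping communities and labels with $\hat f=0$, a training guarantee of the kind proved by Lu (2022) must concern networks of logarithmic depth. Whether gradient descent can train such networks remains open, as does the width needed at depth $L^*$. It would also be useful to replace our exhaustive search for $\kappa^2\le d$ by an efficient procedure. Finally, in non-isotropic models the strongest communities may be irrelevant to the label, and the critical depth may then exceed our lower bound.

## REFERENCES

E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

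U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

A. Baranwal, K. Fountoulakis and A. Jagannath. Effects of graph convolutions in multi-layer networks. *ICLR*, 2023.

G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.

A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres. Testing graph clusterability: algorithms and lower bounds. *FOCS*, 2018.

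S. Heimlicher, M. Lelarge and L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.

H. Kesten and B. Stigum. A limit theorem for multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

Q. Li, Z. Han and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

W. Lu. Learning guarantees for graph convolutional networks on the stochastic block model. *ICLR*, 2022.

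E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.

E. Mossel and J. Xu. Local algorithms for block models with side information. *ITCS*, 2016.

Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.

## A CONCENTRATION OF SHALLOW VIEWS

### A.1 One step of the exploration

*Proof of Lemma 4.1.* Let $D_t(c)$ be the product, over $u\in I_t$, of the probability that a vertex of type $c$ is not joined to $u$. Set $D_{-1}=1$. Taking logarithms gives
$$D_t(c)=\exp\big(-p|I_t|-p\Delta_t(c)+O(1/n)\big).\tag{4}$$

Given $\mathcal F_t$, the vertices outside $I_t$ have independent types with law proportional to $\nu D_{t-1}$. Each joins $S_{t+1}$ independently, with probability $O(|S_t|/n)$. This proves the claim about $\xi_{t+1}$. The conditional mean is
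$$(n-|I_t|)\,\frac{\mathbb E_\nu[gD_{t-1}]-\mathbb E_\nu[gD_t]}{\mathbb E_\nu D_{t-1}}.$$

Since $\mathbb E_\nu g=0$ and $p\Delta_j=O(1)$, expanding (4) gives, for $j\le t$,
$$n\,\mathbb E_\nu[gD_j]=e^{-p|I_j|}\Big(-d\,\mathbb E_\nu[g\Delta_j]+O(\delta_t^2/n+1)\Big).$$
Each of the factors $1-|I_t|/n$, $e^{-p|I_j|}$ and $1/\mathbb E_\nu D_{t-1}$ is $1+O(|I_t|/n)$. The lemma follows. $\square$

*Proof of Lemma 4.2.* We may assume $\eta\le\epsilon/10$. Counting paths gives $\mathbb E|S_t|\le Cd^t$. Apply Lemma 4.1 with $g=s$. By the inequalities of Markov and Chebyshev and a union bound over $O(\log n)$ steps, w.h.p.
$$|S_t|\le n^\eta d^t\quad\text{and}\quad|\xi_t|\le n^{\eta/2}d^{t/2}\qquad\text{for all }t\le L.$$

Here $\mathbb E_\pi[s\Delta_t]=\Theta\sum_{j\le t}M_j$. Moreover, $\delta_t\le C|I_t|$ and $\delta_t\le1+CL\max_{j\le t}|M_j|$. Therefore
$$|M_{t+1}|\le\gamma|M_t|+n^{-\epsilon/2}\max_{j\le t}|M_j|+|\xi_{t+1}|+C.$$
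Now (2) gives $|M_t|\le CLn^{\eta/2}\gamma^t$, which is at most $n^\eta\gamma^t$ for large $n$. $\square$

### A.2 The second moment

*Proof of Theorem 4.3.* Take $\eta=\epsilon/10$. Call a pair of vertices *examined* if it meets $I_L$. Given the blocks, the probability of a view is a product over its examined pairs. The likelihood ratio with respect to $Q$ is therefore
$$\Lambda=\mathbb E_{\sigma\mid\omega}\prod_{e\text{ examined}}l_e(\sigma),\qquad l_e=\begin{cases}K_e&\text{if }e\text{ is an edge},\\ \dfrac{1-pK_e}{1-p}&\text{otherwise},\end{cases}$$
where $K_{uv}=K(\sigma_u,\sigma_v)$.

Define $\Lambda'\le\Lambda$ by inserting $\mathbb 1_{\mathcal E}$ inside the expectation. Lemma 4.2 gives $\mathbb E_Q\Lambda'\to1$. It suffices to prove $\mathbb E_Q\Lambda'^2\le1+o(1)$. Indeed, then $\Lambda'\to1$ in $L^2(Q)$, while $\mathbb E_Q(\Lambda-\Lambda')\to0$.

**Two copies.** Write $\Lambda'^2$ as an expectation over two copies $\sigma,\sigma'$ that are independent given the marks. A non-root with mark $\omega$ has block law $\pi(a)(1+\omega f(a))$. After averaging over the marks, the types $c_v=(\sigma_v,\sigma'_v)$ of the non-roots are thus independent with law
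$$\nu(a,a')=\pi(a)\pi(a')\big(1+\lambda f(a)f(a')\big).$$

For a fixed pair $e$,
$$z_e:=\mathbb E_Q[l_e(\sigma)l_e(\sigma')]=1+\frac p{1-p}(K_e-1)(K'_e-1).$$
Let $\tilde{\mathbb P}$ be the model with these types and edge probabilities $pK_eK'_e/z_e$. Comparing the probabilities of each possible view gives
$$\mathbb E_Q\Lambda'^2=\tilde{\mathbb E}\Big[\mathbb 1_{\mathcal E\cap\mathcal E'}\prod_{e\text{ examined}}z_e\Big],\tag{5}$$
where $\mathcal E'$ is the event $\mathcal E$ for the second copy.

Put $h(a,a')=s(a)\otimes s(a')$ and $h_v=h(c_v)$. Then $(K_{uv}-1)(K'_{uv}-1)=\langle h_u,(\Theta\otimes\Theta)h_v\rangle$. Because $\lambda=0$ or $\hat f=0$,
$$\mathbb E_\nu h=0,\qquad\mathbb E_\nu[h\,s(a)^\top]=\mathbb E_\nu[h\,s(a')^\top]=0,\qquad\mathbb E_\nu hh^\top=I+\lambda F\otimes F.\tag{6}$$

Let $T_t$, $T_I$ and $T_{\rm all}$ be the sums of $h_v$ over $S_t$, over $I_L$ and over all vertices. The sum of $(K_e-1)(K_e'-1)$ over examined pairs is
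$$\langle T_I,(\Theta\otimes\Theta)T_{\rm all}\rangle-\tfrac12\langle T_I,(\Theta\otimes\Theta)T_I\rangle+O(|I_L|).$$
On $\mathcal E$, it follows that
$$\prod_ez_e\le\exp\Big(n^{-\eta}\frac{|T_{\rm all}|^2}n+Cn^\eta\frac{|T_I|^2}n+o(1)\Big).$$

Apart from the roots, $T_{\rm all}$ is a sum of independent bounded centered vectors. Hoeffding's inequality gives $\tilde{\mathbb E}\exp(2n^{-1-\eta}|T_{\rm all}|^2)\to1$. By (5) and Cauchy–Schwarz, it remains to prove
$$\tilde{\mathbb E}\big[\mathbb 1_{\mathcal E\cap\mathcal E'}\exp(Cn^{\eta-1}|T_I|^2)\big]\le1+o(1).\tag{7}$$

**Growth of the overlap.** Let $\mathsf M=d(I+\lambda F\otimes F)(\Theta\otimes\Theta)$, whose spectral radius is $\kappa$. It acts on matrices by
$$X\mapsto d(\Theta X\Theta+\lambda F\Theta X\Theta F).$$
Its $t$-th power applied to $I$ dominates $d^t\Theta^{2t}$ in the positive semidefinite order. Hence $\kappa\ge d\|\Theta\|^2$.

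Choose $\kappa_+>\max\{\kappa,1\}$ so close to this maximum that $\kappa_+^{2L}\le n^{1-\epsilon/2}$. Then $\gamma^2\le d\kappa_+$. Choose a norm $|\cdot|_*$ in which $\mathsf M$ has operator norm at most $\kappa_+$.

Apply Lemma 4.1 to $\tilde{\mathbb P}$ with $g=h$. The function $\Delta_t$ is the sum of a linear function of $s(a)$, a linear function of $s(a')$, and $\langle(\Theta\otimes\Theta)\sum_{j\le t}T_j,h\rangle$. By (6), the first two terms do not contribute to $\mathbb E_\nu[h\Delta_t]$, so
$$d\,\mathbb E_\nu[h\Delta_t]=\mathsf M\sum_{j\le t}T_j.$$
On $\mathcal E\cap\mathcal E'$, those two terms are $O(n^\eta\gamma^t)$. The third is $O(|I_t|)$, and it is also $O(L\max_{j\le t}|T_j|)$. We obtain
$$|T_{t+1}|_*\le\kappa_+|T_t|_*+n^{-\epsilon/2}\max_{j\le t}|T_j|_*+C\big(|\xi_{t+1}|+n^{2\eta-1}\gamma^{2t}+1\big).$$

Let $\Xi=\max_{1\le t\le L}|\xi_t|/\sqrt{n^\eta d^t}$. For $t\le L$,
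$$\kappa_+^{L-t}d^{t/2}\le n^{1/2-\epsilon/4},\qquad\kappa_+^{L-t}n^{2\eta-1}\gamma^{2t}\le\kappa_+^Ln^{2\eta-1}d^L\le n^{1/2-\epsilon/4}.$$
Applying (2) and summing over generations gives, on $\mathcal E\cap\mathcal E'$,
$$|T_I|^2\le CL^4n^{1+\eta-\epsilon/2}(1+\Xi)^2.$$
Thus the exponent in (7) is at most $n^{-\epsilon/4}(1+\Xi)^2$ for large $n$.

On $\mathcal E$, both $|\xi_t|$ and its conditional variance are $O(n^\eta d^t)$. Bernstein's inequality, applied to each coordinate conditionally on $\mathcal F_{t-1}$, gives
$$\tilde{\mathbb P}(\Xi>x,\ \mathcal E)\le CLe^{-cx^2}\qquad\text{for all }x\ge0.$$
Since $L=O(\log n)$, integrating this tail proves (7). $\square$

## B SEPARATION IN DEEP VIEWS

### B.1 The limiting embedding

*Proof of Lemma 5.1.* We omit $u$ from the notation. By (3), the expected sum of squared path weights in generation $\ell$ is $\bar d^\ell$, and $Y_{\ell+1}-BY_\ell$ is a martingale difference. The variance formula for Poisson sums gives
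$$\mathbb E\big|m^{-\ell-1}\Pi(Y_{\ell+1}-BY_\ell)\big|^2\le\max_a|\Pi s(a)|^2\,\kappa^{-\ell-1}.$$
So $m^{-\ell}\Pi Y_\ell$ is a martingale bounded in $L^2$, with the stated mean and variance. The component orthogonal to $E_\mu$ satisfies a similar bound on its increments, and $B/m$ strictly contracts it. It therefore tends to zero in $L^2$.

We have $Z=m^{-1}\sum_xw_xZ_x$, summed over the children. Given the block $a$ of the parent, this is a compound Poisson sum whose intensity is affine in $s(a)$. Every finite cumulant of $Z$ given $a$ is therefore affine in $s(a)$. The label $f$ is orthogonal to all affine functions of $s$.

If $\mu\ne0$, take a unit vector $e\in E_\mu$. Then $\mathbb E[\langle e,Z\rangle^2\mid a]$ is $\langle e,s(a)\rangle^2$ plus an affine function of $s(a)$. Hence
$$\mathbb E[y\langle e,Z\rangle^2]=\langle e,Fe\rangle=\mu\ne0.$$

If $\mu=0$, all weights equal one, and all moments of $Z$ are finite. To see this, fix a direction and $j\ge2$, and take maxima over blocks. The modulus of the $j$-th moment of $m^{-\ell-1}Y_{\ell+1}$ is at most $dm^{-j}<1$ times that of $m^{-\ell}Y_\ell$, plus a polynomial in lower moments. Induction on $j$ bounds every moment uniformly in $\ell$.

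The moment–cumulant formula now shows that $\mathbb E[Z^{\otimes j}\mid a]$ equals $s(a)^{\otimes j}$ plus a polynomial in $s(a)$ of degree less than $j$. Since $s$ is injective, $f$ is a polynomial in $s$. So there is a least $j$ with $\mathbb E[fs^{\otimes j}]\ne0$, and for this $j$ we have $\mathbb E[yZ^{\otimes j}]\ne0$.

In both cases $\mathbb E[y\mid Z]$ does not vanish almost surely. $\square$

### B.2 Proof of Theorem 5.2 when $\kappa^2>d$

Decreasing $\epsilon$ if necessary, we may assume that $L=\lfloor(1+\epsilon)L^*\rfloor$ satisfies $d^L\le n^{1-\epsilon}$. We also have $\kappa^{2L}/n\to\infty$. In this subsection, constants may depend on $R$.

Fix $u\in S_R$ and define path weights in the graph. Put $W^u_u=1$, and $W^u_x=0$ for the other $x\in S_R$. For $x\in S_{t+1}$ with $t\ge R$, put $W^u_x=w_xW^u_{x'}$ if $x'$ is the only neighbor of $x$ in $S_t$, and $W^u_x=0$ if there are several. Let
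$$U_t=\sum_{x\in S_t}W^u_x,\qquad U^{(2)}_t=\sum_{x\in S_t}(W^u_x)^2,\qquad\zeta^u_t=m^{-(t-R)}\sum_{x\in S_t}W^u_xs_x.$$

**The embedding persists to depth $L$.** Given $\mathcal F_t$, consider the vertices of $S_{t+1}$ that have block $b$ and whose only neighbor in $S_t$ is a given $x'$. By (4), their expected number is
$$(n-|I_t|)\frac{\pi(b)D_t(b)}{\mathbb E_\pi D_{t-1}}\cdot\frac{pK(\sigma_{x'},b)}{1-pK(\sigma_{x'},b)}=\beta_t\,d\pi(b)K(\sigma_{x'},b)\big(1+O(\delta_t/n)\big).\tag{8}$$
The factor $\beta_t=(1-|I_t|/n)e^{-p|S_t|}=1-O(|I_t|/n)$ depends on neither $x'$ nor $b$.

Stop the exploration if a bound in Lemma 4.2 fails, with $\eta=\epsilon/10$. W.h.p. this does not happen. For the stopped process, $\delta_t/n$ is polynomially small, so (3) and (8) give
$$\mathbb E[U_t\mid\mathcal F_R]\le Cd^t,\qquad\mathbb E[U^{(2)}_t\mid\mathcal F_R]\le C\bar d^t.$$
They also give
$$\zeta^u_{t+1}=(B/m)\zeta^u_t+\xi_{t+1}+e_t,\qquad|e_t|\le C\frac{|I_t|}n|\zeta_t^u|+C\frac{\delta_tU_t}{n\,m^t},$$
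where $\xi_{t+1}$ is conditionally centered, with variance at most $CU^{(2)}_t/m^{2t}$. Thus $\mathbb E[|\xi_{t+1}|\mid\mathcal F_R]\le C\kappa^{-t/2}$.

Since $m\ge d\theta$ and $m^2=\kappa\bar d>d$, we have $\delta_t\le Cn^\eta\gamma^t\le Cn^\eta m^t$. The second term in the bound on $e_t$ therefore has total expectation $O(n^{\eta-1}d^L)=o(1)$.

By (2) with $\alpha=1$, the quantity $\max_{t\le L}|\zeta^u_t|$ is bounded in probability. Hence $\sum_t|e_t|\to0$ in probability. Since $(B/m)^j\to\Pi$, it follows that $\zeta^u_L-\Pi\zeta^u_{R+\ell}\to0$ in probability, as first $n\to\infty$ and then $\ell\to\infty$.

Couple the first $R+\ell$ generations with the limit forest, using (F1). By Lemma 5.1, we can make $|\zeta^u_L-Z_u|$ arbitrarily small for all $u\in S_R$, with probability arbitrarily close to one.

**Edges in the last sphere reveal inner products.** For $u,u'\in S_R$, the view determines
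$$\Gamma_{uu'}=\frac n{d\theta\,m^{2(L-R)}}\sum_{x\ne x'\in S_L}W^u_xW^{u'}_{x'}(A_{xx'}-p).$$
Given $\mathcal F_L$, the edges inside $S_L$ are independent, and $A_{xx'}-p$ has mean $p\theta\langle s_x,s_{x'}\rangle$. So the conditional mean of $\Gamma_{uu'}$ is $\langle\zeta^u_L,\zeta^{u'}_L\rangle$, up to a diagonal term of order $\bar d^L/m^{2L}=\kappa^{-L}$ in probability. The conditional variance is, in probability, of order
$$n\,\bar d^{2L}/m^{4L}=n\kappa^{-2L}\to0.$$

Thus $\Gamma$ approximates the Gram matrix of $(Z_u)_{u\in S_R}$. Choose vectors $\hat Z_u\in\mathbb R^r$ whose Gram matrix is closest to $\Gamma$. By compactness, two bounded tuples of fixed length with close Gram matrices are close after an orthogonal transformation. Both $|S_R|$ and the vectors $Z_u$ are bounded in probability. The theorem follows, with $J$ an isometry. $\square$

### B.3 Proof of Theorem 5.2 when $\kappa^2\le d$

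Now $L^*=\log_dn$, and the view contains almost all of the giant component. We first show how to obtain a coordinate system from such a subgraph.

**Lemma B.1.** *There are constants $N,c>0$ and a randomized procedure with the following property. Let $H$ be drawn from the model on $n-O(1)$ vertices. Let $V'$ be a vertex set, possibly depending on $H$, that w.h.p. contains all but $o(n)$ vertices of the giant component. From the marked graph $H[V']$, the procedure computes vectors $X_v\in\mathbb R^N$ with $|X_v|\le1/c$ and $X_v=0$ outside $V'$. W.h.p., the matrix $J=n^{-1}\sum_vX_vs_v^\top$ satisfies $|Jz|\ge c|z|$ for all $z\in E_\mu$.*

*Proof.* Fix $\delta>0$ with $\kappa_1:=(1-\delta)\kappa>1$. Put each edge in $H_2$ with probability $\delta$, and in $H_1$ otherwise. Let $e_1,\dots,e_q$ be an orthonormal basis of $E_\mu$. For a real vector $x$ indexed by vertices, write
$$\bar x=n^{-1}\sum_vx_v,\qquad\psi(x)=n^{-1}\sum_vx_vs_v.$$

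**Candidates.** Let $t$ be a large constant, chosen last. Declare each vertex a *seed* independently with probability $\rho=\kappa_1^{-t}$. For every guess $\chi$ of the blocks of the seeds and every $i\le q$, define
$$G_v=\frac1{\rho\,((1-\delta)m)^t}\sum_{u}W^v_u\,\langle e_i,s(\chi_u)\rangle.$$
The sum runs over seeds at distance $t$ from $v$ in $H_1$, and $W^v_u$ is the path weight. Put $G_v=0$ if the radius-$t$ ball of $v$ in $H_1$ is not a tree.

For the correct guess, on the limit tree of $H_1$, (3) gives $\mathbb E[G_vs_v]=e_i$. Conditioning on the tree and using the variance bounds in the proof of Lemma 5.1 gives
$$\mathbb EG_v^2\le C\big(1+(\rho\kappa_1^t)^{-1}\big)=2C.$$
We can therefore truncate and round $G_v$ to a finite grid containing zero, chosen independently of $t$, while changing $\mathbb E[G_vs_v]$ by at most $1/(8\sqrt q)$. Call the resulting vectors, one for each $(\chi,i)$, *ideal candidates*.

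The procedure makes the same computation in $H[V']$ and uses the value zero outside $V'$. Call its results *actual candidates*. For any guess, the actual and ideal candidates can differ only at two kinds of vertices.

- Vertices of the giant within distance $t$ of a vertex outside $V'$. There are $o(n)$ of these, by Cauchy–Schwarz and the bounded second moment of the size of a radius-$t$ ball.
- Vertices outside the giant whose component contains a seed. By (F1) and (F2), their limiting fraction is the probability that the limit tree is finite and contains a seed. This tends to zero with $\rho$.

So w.h.p. the two candidates differ in at most $\eta_tn$ places, where $\eta_t\to0$ as $t\to\infty$. For large $t$, (F1) now shows that w.h.p., for each $i$, some actual candidate $x$ satisfies
$$|\psi(x)-e_i|\le\frac1{4\sqrt q}.\tag{9}$$

**Validation.** Let $\mathcal X$ be the set of grid-valued vectors within Hamming distance $\eta_tn$ of an ideal candidate. It depends only on $H_1$, the marks and the seeds. W.h.p. it contains all actual candidates and has size at most $e^{\eta'_tn}$, where $\eta'_t\to0$ as $t\to\infty$. Define
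$$\mathsf b(x,x')=\frac1{\delta d\theta n}\sum_{(u,v):\,uv\in H_2}x_ux'_v-\frac{\bar x\,\bar x'}\theta.$$

Condition on $H_1$, the blocks, the marks and the seeds. The $O(n)$ edges of $H_1$ are excluded from $H_2$. Every other pair belongs to $H_2$ independently, with probability $\delta pK(\sigma_u,\sigma_v)(1+O(1/n))$. Hence $\mathsf b(x,x')$ has mean $\langle\psi(x),\psi(x')\rangle+o(1)$, uniformly over $x,x'\in\mathcal X$.

Put $\tau_0=1/(192q)$. By Bernstein's inequality, $\mathsf b(x,x')$ differs from this inner product by more than $\tau_0$ with probability at most $2e^{-c_1n}$, where $c_1$ does not depend on $t$. Take $t$ so large that $2\eta'_t<c_1$. W.h.p. the estimate then holds for all pairs in $\mathcal X$. Actual candidates vanish outside $V'$, so the procedure can evaluate $\mathsf b$ on them.

**Selection.** The procedure now knows every squared distance $|\psi(x)-\psi(x')|^2$ between actual candidates to within $4\tau_0$. It selects a maximal family whose estimated squared distances all exceed $8\tau_0$.

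The true squared distances in this family exceed $4\tau_0$, and the vectors $\psi(x)$ lie in a fixed ball of $\mathbb R^r$. So the family has at most a constant number $N$ of members. They form the coordinates of $X$, padded with zeros. If there are more than $N$, the procedure returns zero.

By maximality, $\psi$ of every actual candidate is within $\sqrt{12\tau_0}=1/(4\sqrt q)$ of a row of $J$. A unit vector $z\in E_\mu$ has $|\langle e_i,z\rangle|\ge1/\sqrt q$ for some $i$. Together with (9), this gives $|Jz|\ge1/(2\sqrt q)$. $\square$

We now prove the theorem. Fix a large constant $\ell$, explore to depth $R+\ell$, and couple these generations with the limit forest. If $S_{R+\ell}$ is empty, then $Z_u=0$ for all $u\in S_R$, and we return zero.

Otherwise, let $H$ be the graph induced outside $I_{R+\ell}$. Given $\mathcal F_{R+\ell}$, its blocks are independent with law $\pi(1+O(|I_{R+\ell}|/n))$. Their joint law is within total variation distance $O(|I_{R+\ell}|/\sqrt n)$ of the product of copies of $\pi$. So we may treat $H$ as an independent sample from the model. The pairs between $S_{R+\ell}$ and $H$ have not yet been examined.

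Use a fair coin to declare each edge between $S_{R+\ell}$ and $H$ an *anchor* edge or a *reading* edge. Let $V'$ be the set of vertices within distance $(1+\epsilon/2)\log_dn$, in $H$, of an endpoint of an anchor edge. The view contains $H[V']$.

By (F3), a nonempty $S_{R+\ell}$ is large, except with probability that tends to zero as $\ell\to\infty$. By (F2), an anchor edge then enters the giant of $H$, with the same qualification. Fact (F2) also shows that w.h.p. such an edge does not end at one of the $o(n)$ vertices that are far from a positive fraction of the giant. Thus $V'$ contains all but $o(n)$ vertices of the giant, and Lemma B.1 supplies $X$ and $J$.

Let $\bar X=n^{-1}\sum_vX_v$, and put
$$\hat Z_u=\frac2{d\theta m^\ell}\sum_{x\in S_{R+\ell}}W^u_x\sum_{v:\,xv\text{ reading}}(X_v-\bar X).$$
Condition on everything except the reading edges. This fixes $X$. Each pair $xv$ that is not an anchor edge is a reading edge independently, with probability $\frac12pK(\sigma_x,\sigma_v)(1+O(1/n))$.

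Since $n^{-1}\sum_vs_v\to0$, the conditional mean of $\hat Z_u$ is $Jm^{-\ell}Y^u_\ell+o(1)$. Its conditional variance is at most $Cm^{-2\ell}\sum_x(W^u_x)^2$, which is of order $\kappa^{-\ell}$ in probability.

The norm of $J$ is bounded, and its restriction to $E_\mu$ is bounded below, by constants independent of $R$ and $\ell$. Letting $n\to\infty$ and then $\ell\to\infty$, and using Lemma 5.1, proves the theorem. $\square$

### B.4 Removing the linear map

*Proof of Corollary 5.3.* Let $\mathcal J$ be the compact set of linear maps $E_\mu\to\mathbb R^N$ with singular values in $[c,1/c]$. For $J\in\mathcal J$, let $P_J$ be the law of $(\omega,JZ)$. Give the space of laws the bounded Lipschitz metric. For a tuple $z=(z_o)_{o\in S_0}$, define
$$\Phi(P_J,Jz)=\varphi(z).$$

This is well defined. If $P_J=P_{J'}$, then $J\Sigma J^\top=J'\Sigma J'^\top$, so the two maps have the same range and $J'^{-1}J\in\mathcal G$. If also $Jz=J'z'$, invariance gives $\varphi(z)=\varphi(z')$.

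The map $(J,z)\mapsto(P_J,Jz)$ is continuous and proper. Its image is therefore closed, and $\Phi$ is continuous on it. By the Tietze extension theorem, $\Phi$ extends to a continuous $[-1,1]$-valued function on all pairs consisting of a law and a tuple.

If $S_R$ is empty, all root embeddings are zero, and we return $\varphi(0)$. Otherwise we return
$$\hat\varphi=\Phi\big(\hat P,(\hat Z_o)_{o\in S_0}\big),\qquad\hat Z_o=m^{-R}\sum_uW^o_u\hat Z_u.$$
Here $\hat P$ is the empirical law of $(\omega_u,\hat Z_u)$ over $u\in S_R$, and the sum runs over the descendants of $o$ in $S_R$. On the forest, the same sum with $Z_u$ in place of $\hat Z_u$ equals $Z_o$.

Given the blocks in $S_R$, the pairs $(\omega_u,Z_u)$ are independent. By (F3), on survival their empirical law converges in probability to the law of $(\omega,Z)$ as $R\to\infty$. The maps in $\mathcal J$ are uniformly Lipschitz, so the empirical law of $(\omega_u,JZ_u)$ approaches $P_J$ uniformly in $J$. The probability that $S_R$ is nonempty but the forest dies out tends to zero.

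Choose $R$ large, and then choose the error in Theorem 5.2 small. With probability arbitrarily close to one, the argument of $\Phi$ is then arbitrarily close to $(P_J,(JZ_o)_o)$. With probability arbitrarily close to one, this last point lies in a fixed compact set. Continuity and boundedness of $\Phi$ give $\mathbb E|\hat\varphi-\varphi|\le\tau$. $\square$

## C TABLE OF NOTATIONS

| Notation | Definition |
|---|---|
| $d$, $p$ | expected degree, and $d/n$ |
| $\sigma_v$, $y_v$, $\omega_v$ | block, label and mark of $v$ |
| $\lambda$ | probability that a label is revealed |
| $s$, $\Theta$ | nontrivial eigenfunctions and nonzero eigenvalues of $K$ |
| $\hat f$, $F$ | $\mathbb E[fs]$ and $\mathbb E[fss^\top]$ |
| $\kappa$, $L^*$ | signal-to-noise ratio and critical depth, defined in (1) |
| $S_t$, $I_t$, $\mathcal V_L$ | sphere, ball and view of the roots |
| $\mu$, $E_\mu$, $\Pi$ | leading eigenvalue of $F$, its eigenspace and the projection onto it |
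| $w_x$, $W^u_x$ | vertex weight and path weight |
| $m$, $\bar d$ | growth rates of the weighted signal and of its variance |
| $Z_u$ | limiting embedding of $u$ |
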